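# Minimax rates of bandwidth selection for kernel regression with long-range dependent errors

Claude

*Autonomous unpublished manuscript*

## Summary

We determine how accurately one can estimate the bandwidth that minimises the mean integrated squared error of a second-order kernel trend estimator, the error being weighted smoothly and away from the boundary. The trend has Sobolev smoothness $s>2$. The errors form a linear process with finite fourth moments and spectral density $c_f|\lambda|^{\alpha-1}\{1+O(|\lambda|^\beta)\}$, where $0<\alpha<1$ and $c_f$ are unknown. For every $s>2$ and $\beta>0$ we find the minimax rate of the relative error, logarithms included, and a selector that attains it given $s$ and $\beta$. For fractionally integrated autoregressive moving-average errors, the rate is faster than the square of that of Ray & Tsay (1997). One component of the rate is caused by confounding of trend and noise. Over compact rectangles of indices on which $s\ge 8/3$ throughout, or $\beta\ge1/7$ throughout, the rate is attained in probability within a factor $\log^3n$ without knowledge of either index. In general, not knowing them costs a power of $n$.

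*Some key words*: Adaptation; Kernel smoothing; Long memory; Minimax lower bound; Plug-in method.

## 1. Introduction

Suppose that we observe

$$x_i=g(t_i)+\varepsilon_i,\qquad t_i=(i-\tfrac12)/n\quad(i=1,\ldots,n),$$

where $g$ is smooth and the stationary errors have a spectral density behaving like $|\lambda|^{\alpha-1}$ at the origin, with $0<\alpha<1$. The trend is estimated by

$$\hat g_h(t)=h^{-1}\sum_{i=1}^n x_i\int_{(i-1)/n}^{i/n}K\Big(\frac{t-u}{h}\Big)\,du,$$

where $K$ is a symmetric probability density. Let $h_{\rm MISE}$ minimise ${\rm MISE}(h)=E\int v(\hat g_h-g)^2$ for a weight function $v$. Hall & Hart (1990) show that $h_{\rm MISE}$ is of order $1/N$, where

$$N=n^{\alpha/(4+\alpha)} .$$

Several data-driven bandwidths are available. Hall, Lahiri & Polzehl (1995) prove first-order optimality of block bootstrap and leave-out crossvalidation rules. Ray & Tsay (1997) adapt the plug-in method of Herrmann, Gasser & Kneip (1992) to long memory. For a trend of Hölder smoothness $s$, their main theorem gives the relative error $N^{-q/2}$, with $q=\min(2,s-2)$, given consistent estimators of the memory parameters. Beran & Feng (2002) improve the pilot bandwidth. For fractionally integrated autoregressive moving-average (ARFIMA) errors and a trend with four derivatives they reach $n^{-2\alpha/(6+\alpha)}$, the fastest rate known to us. In related work, Hurvich, Lang & Soulier (2005) estimate the memory parameter in the presence of a trend, and Caron Parte, Dedecker & Michel (2026) calibrate penalties for piecewise polynomial fits.

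For independent data, the limits of bandwidth selection are known from Hall & Marron (1991) and from the results of Bickel & Ritov (1988) on quadratic functionals. We know of no corresponding lower bound under long memory. Here the variance of $\hat g_h$ depends on the error spectrum at very low frequencies, which the trend also occupies.

We obtain matching upper and lower bounds for linear-process errors and Sobolev trends. Section 2 constructs the selector. Section 3 gives the assumptions, the minimax rate and the results on adaptation, and § 4 compares the rate with earlier ones. The Appendix contains the proofs.

## 2. Bandwidth estimation

### 2·1. An equation for the optimal bandwidth

Write $\mathcal Fg(\omega)=\int g(t)e^{-{\rm i}\omega t}dt$, and let $a(D)g$ be the function with Fourier transform $a\,\mathcal Fg$. Put $\langle\omega\rangle=(1+\omega^2)^{1/2}$ and

$$\|g\|_\sigma^2=(2\pi)^{-1}\int\langle\omega\rangle^{2\sigma}|\mathcal Fg|^2,\qquad (g_1,g_2)_v=\int vg_1g_2,\qquad v_0=\int v .$$

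The error spectral density $f$ is normalised by ${\rm cov}(\varepsilon_0,\varepsilon_j)=\int_{-\pi}^\pi e^{{\rm i}j\lambda}f(\lambda)d\lambda$. We rescale it as $\phi(\omega)=n^{-1}f(\omega/n)$ for $|\omega|\le\pi n$, and set $\phi=0$ elsewhere.

Let $k=\mathcal FK$, $d=k-1$ and $\dot k(x)=xk'(x)$. A subscript $h$ on these functions denotes evaluation at $h\omega$. The usual two-term expansion of the mean integrated squared error is too crude for our purpose, so we work with

$$M(h)=(d_h(D)g,d_h(D)g)_v+v_0\int k_h^2\phi$$

and solve $S(h)=0$, where

$$S(h)=\tfrac12hM'(h)=(d_h(D)g,\dot k_h(D)g)_v+v_0\int k_h\dot k_h\phi. \tag{1}$$

### 2·2. A modified plug-in equation

For a smooth, even, real function $a$ of compact support, with inverse Fourier transform $\check a$, define

$$X_a(t)=n^{-1}\sum_{i=1}^nx_i\check a(t-t_i),\qquad T(a,b)=(X_a,X_b)_v .$$

The statistic $T(a,b)$ estimates $(a(D)g,b(D)g)_v+v_0\int ab\phi$.

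Fix an infinitely differentiable even function $\chi$, with values in $[0,1]$, equal to one on $[-1,1]$ and to zero outside $(-2,2)$. Put $\chi_u(\omega)=\chi(\omega/u)$. Given cut-offs $J$ and $m$, let

$$\Psi_h=\dot k_h(k_h-d_h\chi_J^2),\qquad A=(1-\chi_{m/2})\chi_n,\qquad B_h=\Psi_h(1-\chi_m)\chi_n .$$

We estimate $S(h)$ by

$$\hat S(h)=T(d_h\chi_J,\dot k_h\chi_J)+\int\Psi_h\chi_m\hat\varphi+T(A,B_h), \tag{2}$$

where $\hat\varphi$ is the estimate of $v_0\phi$ given in § 2·3.

The first term is a form of double smoothing (Härdle, Hall & Marron, 1992), with a frequency cut-off as in Chiu (1991). The other two terms estimate the remainder $v_0\int\Psi_h\phi$. They use a fitted power law below frequency $m$ and the data themselves above it.

### 2·3. Estimation of the memory parameters

Following Abry & Veitch (1998), we compare energies in neighbouring octaves. Let $\psi_u=\chi_{2u}-\chi_u$ and

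$$\hat\nu(u)=T(\psi_u,\psi_u),\qquad I(a)=\int\psi_1(x)^2|x|^{a-1}dx .$$

If $f(\lambda)\sim c_f|\lambda|^{\alpha-1}$, then $\hat\nu(u)$ estimates $\nu(u)=v_0c_fI(\alpha)(u/n)^\alpha$. Let $\hat\alpha$ be the point of $[0,1]$ nearest to $\log_2\{\hat\nu(2m)/\hat\nu(m)\}$, and put

$$\hat\varphi(\omega)=\frac{\hat\nu(m)}{mI(\hat\alpha)}\Big|\frac\omega m\Big|^{\hat\alpha-1}. \tag{3}$$

### 2·4. Algorithm

The selector uses the indices $s$ and $\beta$ of § 3 through the frequencies

$$J=n^{2\alpha/(4s+2\alpha-1)},\quad m_0=n^{2\beta/(2\beta+1)},\quad m_1=n^{(\alpha+\beta)/(2s+\alpha+\beta)},\quad m=\max(m_0,m_1). \tag{4}$$

*Step* 1. Let $\tilde\alpha$ be the multiple of $1/\log n$ in $(0,1)$ nearest to $-2\log\hat\nu(n^{1/2})/\log n$.

*Step* 2. Evaluate $N$, $J$ and $m$ with $\tilde\alpha$ in place of $\alpha$. With this value of $N$, put $h_\pm=N^{-1}(\log n)^{\pm1}$.

*Step* 3. Compute $\hat\varphi$ from (3), and $\hat S(h)$ from (2) for $h_-\le h\le h_+$.

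*Step* 4. Define $\hat h$ by

$$\log\hat h=\log h_-+\int_{h_-}^{h_+}1\{\hat S(h)<0\}\,\frac{dh}h .$$

If $\hat S$ crosses zero once, from below, then $\hat h$ is its root. Otherwise Step 4 resolves the ambiguity by rearrangement, as in Chernozhukov, Fernández-Val & Galichon (2010).

## 3. Asymptotic results

Fix $s>2$, $\beta\ge0$ and $L\ge3$.

*Assumption* 1. The kernel $K$ is a symmetric Lipschitz probability density on the real line, vanishing outside $[-1,1]$, and $K'$ has bounded variation. The weight $v\ge0$ is infinitely differentiable, is not identically zero, and vanishes outside $[\delta,1-\delta]$ for some $\delta>0$.

*Assumption* 2. The errors are $\varepsilon_i=\sum_{j\in\mathbb Z}b_jZ_{i-j}$, where the $Z_j$ are independent and identically distributed with mean zero, unit variance and $EZ_j^4\le L$.

*Assumption* 3. For some $\alpha\in[L^{-1},1-L^{-1}]$ and $c_f\in[L^{-1},L]$,

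$$\Big|\frac{f(\lambda)}{c_f|\lambda|^{\alpha-1}}-1\Big|\le\varrho(|\lambda|)\qquad(0<|\lambda|\le\pi).$$

If $\beta>0$, then $\varrho(\lambda)=L\lambda^\beta$. If $\beta=0$, then $\varrho\le L$ is any fixed nondecreasing function with $\varrho(0+)=0$.

*Assumption* 4. The trend extends to the real line with $\|g\|_s\le L$, and $\int v(g'')^2\ge L^{-1}$.

Assumption 1 admits the Epanechnikov kernel. Stationary invertible ARFIMA errors with long memory satisfy Assumption 3 with $\beta=2$. Ray & Tsay (1997) state their result for strictly stationary errors having all moments, with a condition on the covariances. We assume linearity, four moments and a condition on the spectrum, and slightly more about $K$ and $v$.

Let $\Theta(s,\beta)$ be the set of models $\theta$ satisfying Assumptions 2–4. We take $h_{\rm MISE}$ to be any minimiser over $0<h\le h_{\max}$, where $h_{\max}<\delta$ is a sufficiently small constant depending only on the class.

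Assumption 1 is in force throughout, and all bounds are for large $n$. The positive constants $c$, $C$ and $\kappa$ are uniform over $\Theta(s,\beta)$. In the upper bounds they are also uniform over $(s,\beta)$ in compact subsets of $(2,\infty)\times(0,\infty)$.

**Proposition 1.** *Under Assumptions 1–4,* ${\rm pr}(|\tilde\alpha-\alpha|>C/\log n)\le Cn^{-1/2}$. *Moreover, for any fixed $\kappa>0$ and $n^\kappa\le u\le n/2$,*

$$\big[E\{\hat\nu(u)/\nu(u)-1\}^2\big]^{1/2}\le C\{(u/n)^\beta+u^{-1/2}+n^\alpha u^{-2s-\alpha}\}.$$

**Proposition 2.** *Under Assumptions 1–4, $S$ has a unique zero $\bar h$ in $\mathcal H=[N^{-1}\log^{-2}n,\;N^{-1}\log^2n]$. It satisfies $\bar h\asymp1/N$ and $h_{\rm MISE}/\bar h=1+O(n^{-3/5})$.*

To state the rate, let $\ell(z)=z^{2+\alpha}$ for $z\le1$ and $\ell(z)=1+\log z$ for $z\ge1$. With the frequencies (4), define $r_n=r_T+r_E+r_C$, where

$$r_T=n^{-\alpha/2}+n^{-\alpha}(J\wedge N)^{\alpha+7/2},\qquad r_E=(m_0\vee N)^{-1/2}\,\ell\Big(\frac{m_0\vee N}N\Big),\qquad r_C=\Big(\frac{m_1}n\Big)^\beta\ell\Big(\frac{m_1}N\Big).$$

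These are the costs of the unknown trend, of the unknown error spectrum, and of confounding between the two. For fixed $\alpha$, $s$ and $\beta$,

$$r_T\asymp\begin{cases}N^{-1/2}&(s\le9/4),\\ n^{-4\alpha(s-2)/(4s+2\alpha-1)}&(9/4\le s\le15/4+\alpha/2),\\ n^{-\alpha/2}&(s\ge15/4+\alpha/2),\end{cases}$$

$$r_E\asymp\begin{cases}N^{-1/2}&(\beta\le\alpha/8),\\ n^{-\beta/(2\beta+1)}\log n&(\beta>\alpha/8),\end{cases}\qquad r_C\asymp\begin{cases}N^2m_1^{2-2s}&(2\beta\le\alpha(s-2)),\\ n^{-2s\beta/(2s+\alpha+\beta)}\log n&(2\beta>\alpha(s-2)).\end{cases}$$

**Theorem 1.** *Let $s>2$ and $\beta\ge0$. For every $\theta\in\Theta(s,\beta)$, the selector of § 2·4 satisfies*

$$E\,|\log(\hat h/h_{\rm MISE})|\le Cr_n,$$

*where $r_n$ is evaluated at the true $\alpha$. In particular, $\hat h=h_{\rm MISE}\{1+O_p(r_n)\}$.*

**Theorem 2.** *Let $s>2$, $\beta>0$ and $\alpha_0\in(0,1)$, and let $L$ be sufficiently large. There is $c>0$ such that, for all large $n$ and every selector $h^*$,*

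$${\rm pr}_\theta\{|\log(h^*/h_{\rm MISE})|\ge cr_n\}\ge\tfrac14$$

*for some $\theta\in\Theta(s,\beta)$ with Gaussian errors and $|\alpha-\alpha_0|\le1/\log n$.*

Changing $\alpha$, $s$ or $\beta$ by $O(1/\log n)$ changes $r_n$ by a bounded factor. Hence $r_n$ is the minimax rate at every value of $\alpha$.

Now suppose only that $(s,\beta)$ lies in $\mathcal R=[s_1,s_2]\times[\beta_1,\beta_2]$, with $s_1>2$ and $\beta_1>0$. We use the method of Lepski (1990) on a grid in $\mathcal R$ of mesh $1/\log n$, starting at $(s_1,\beta_1)$ and ordered coordinatewise. For a grid point $\gamma$, let $\hat h_\gamma$ be the selector tuned to $\gamma$, and let $\tilde r_\gamma$ be $r_T+r_E$ evaluated at $\gamma$ and $\tilde\alpha$. Accept $\gamma$ if

$$|\log(\hat h_\gamma/\hat h_{\gamma'})|\le\tilde r_{\gamma'}\log^3n\quad\text{for all }\gamma'\le\gamma .$$

The point $(s_1,\beta_1)$ is always accepted. Let $\hat h_{\rm ad}$ be the selector at an accepted point with smallest $\tilde r_\gamma$.

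**Theorem 3.** (i) *If $s_1\ge8/3$ or $\beta_1\ge1/7$, then*

$$\sup_{(s,\beta)\in\mathcal R}\ \sup_{\theta\in\Theta(s,\beta)}{\rm pr}_\theta\{|\log(\hat h_{\rm ad}/h_{\rm MISE})|>Cr_n\log^3n\}\to0 .$$

(ii) *Fix $\alpha\in(0,1)$ and $2<s<9/4$, put $\beta=\alpha(s-2)/2$, and let $L$ be sufficiently large. At this $\alpha$, the minimax rate is $N^{-1/2}$ on each of $\Theta(s,2)$ and $\Theta(4,\beta)$. Nevertheless, for large $n$, every selector $h^*$ satisfies*

$${\rm pr}_\theta\{|\log(h^*/h_{\rm MISE})|\ge cN^{-2(s-2)}\}\ge\tfrac14$$

*at some $\theta$ in their union having this value of $\alpha$.*

Since $2(s-2)<\frac12$, the loss in part (ii) is a power of $n$. We do not determine the best logarithmic factor in part (i).

## 4. Comparison of rates

Take first $\beta=2$, which covers ARFIMA errors. Then $r_n\asymp r_T+n^{-2/5}\log n$, and this is smaller by a power of $n$ than $N^{-q}$, the square of the rate of Ray & Tsay (1997). The same holds for their Hölder trends, because Hölder smoothness $s$ implies Sobolev smoothness of every lower order.

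Table 1 shows that the exponent of Beran & Feng (2002) is also exceeded, although $\hat h$ uses no parametric model for the errors. The comparison is asymptotic; we have not studied finite-sample performance.

**Table 1.** *Exponents $e$ in the relative error $n^{-e}$, for $s=4$ and $\beta=2$; the asterisk marks an extra factor $\log n$*

| $\alpha$ | 0·1 | 0·2 | 0·4 | 0·6 | 0·9 |
|---|---|---|---|---|---|
| Ray & Tsay (1997) | 0·024 | 0·048 | 0·091 | 0·130 | 0·184 |
| Beran & Feng (2002) | 0·033 | 0·065 | 0·125 | 0·182 | 0·261 |
| Theorems 1 and 2 | 0·050 | 0·100 | 0·200 | 0·296 | 0·400* |

At the other extreme, $\beta=0$ imposes no rate on the approach of $f$ to a power law. Theorem 1 still gives the polynomial rate

$$N^{-1/2}+N^{-(2+\alpha)(2s-4)/(2s+\alpha)},$$

which improves on $N^{-q/2}$ for $s<3$. If $s>3$ and $0<\beta\le\alpha/8$, Theorem 2 shows that no selector attains $N^{-q/2}$ uniformly, although $\alpha$ and $c_f$ can be estimated consistently. Consistency of those estimators is therefore not enough for a uniform version of the earlier theorem.

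## Appendix

### *Proofs*

Assumption 1 gives $|k^{(j)}(x)|\le C_j\langle x\rangle^{-2}$ for every $j$. Hence

$$|d(x)|\le C\min(x^2,1),\qquad|\dot k(x)|\le C\min(x^2,|x|^{-1}).$$

Multiplication by $v$ is bounded in each norm $\|\cdot\|_\sigma$, so $|(g_1,g_2)_v|\le C\|g_1\|_\sigma\|g_2\|_{-\sigma}$. We also use $\phi\le Cn^{-\alpha}|\omega|^{\alpha-1}$, $n^\alpha=N^{4+\alpha}$ and $N\le n^{1/5}$.

Call an even real function $a$ *admissible* if it vanishes outside $[-2n,2n]$ and $|a^{(j)}|\le C_jn^{-\kappa j}$ for all $j\ge0$. For such $a$, put $\xi_a(t)=n^{-1}\sum_{i\in\mathbb Z}\varepsilon_i\check a(t-t_i)$. Poisson summation gives $n^{-1}\sum_i\check a(t-t_i)e^{{\rm i}\omega t_i}=a(\omega)e^{{\rm i}\omega t}$ for $|\omega|\le\pi n$. Therefore, with $\rho=\phi$,

$${\rm cov}\{\xi_a(t),\xi_b(t')\}=\int ab\rho\,e^{{\rm i}\omega(t-t')}d\omega. \tag{A1}$$

Formula (A1) also holds for $\xi_a=a(D)\xi$, where $\xi$ is a centred stationary Gaussian process with spectral density $\rho$, and $a$, $b$ are bounded, real and even.

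**Lemma A1.** *In either case let $Y=(a(D)g+\xi_a,\;b(D)g+\xi_b)_v$. Suppose that $a^2\rho\le P$, where $P(\omega)\le C\langle\omega-\omega'\rangle^CP(\omega')$ for all $\omega,\omega'$. Then $EY=(a(D)g,b(D)g)_v+v_0\int ab\rho$ and, for fixed $\sigma$ and $\sigma'$,*

$${\rm var}\,Y\le C\Big\{\int Pb^2\rho+\|a(D)g\|_\sigma^2\sup\frac{b^2\rho}{\langle\omega\rangle^{2\sigma}}+\|b(D)g\|_{\sigma'}^2\sup\frac{a^2\rho}{\langle\omega\rangle^{2\sigma'}}\Big\}. \tag{A2}$$

*In the first case, also $E\{T(a,b)-Y\}^2\le Cn^{-4}$.*

*Proof.* The mean follows from (A1). In both cases we can write $\xi_a=\sum p_jZ_j$ and $\xi_b=\sum q_jZ_j$, with deterministic functions $p_j$, $q_j$ and variables $Z_j$ as in Assumption 2. The quadratic form $(\xi_a,\xi_b)_v$ has variance at most

$$C\sum_{j,l}(p_j,q_l)_v^2=C\iint|\mathcal Fv(\omega-\omega')|^2(a^2\rho)(\omega)(b^2\rho)(\omega')\,d\omega\,d\omega'\le C\int Pb^2\rho,$$

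because $\mathcal Fv$ decreases rapidly. The term $(a(D)g,\xi_b)_v$ has variance $\int|\mathcal F\{v\,a(D)g\}|^2b^2\rho$, and the other linear term is similar. This proves (A2).

For the last claim, integration by parts gives $|\check a(t)|\le C_jn^{1-\kappa j}|t|^{-j}$ for all $j$. Extending the sum in $X_a(t)$ to all integers therefore changes it by $O(n^{-2})$ in fourth mean, uniformly on the support of $v$.

The deterministic part of the extended sum has Fourier transform $a(\omega)\sum_l(-1)^l\mathcal Fg(\omega+2\pi nl)$. By the Cauchy–Schwarz inequality, the terms with $l\ne0$ contribute $O(n^{-s})$ in $L^2$. Finally, $a(D)g$ and the fourth moments of $\xi_a(t)$ are bounded. The same facts hold for $b$, and the claim follows. □

*Proof of Proposition* 1. Apply Lemma A1 with $a=b=\psi_u$, $\sigma=\sigma'=0$ and

$$P=P_0=Cn^{-\alpha}\langle\omega\rangle^{\alpha-1}.$$

Since $\|\psi_u(D)g\|_0\le Cu^{-s}$, the bound (A2) is at most $C(u/n)^{2\alpha}u^{-1}(1+n^\alpha u^{-2s-\alpha})$. Also $|v_0\int\psi_u^2\phi/\nu(u)-1|\le\varrho(4u/n)$.

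Thus $\hat\nu(u)/\nu(u)-1$ is the sum of a constant bounded by $\varrho(4u/n)$ and a variable with root mean square at most $C(u^{-1/2}+n^\alpha u^{-2s-\alpha})$. This proves the second claim.

At $u=n^{1/2}$, Chebyshev's inequality gives $\hat\nu(u)/\nu(u)\in[\frac12,2]$ with probability $1-O(n^{-1/2})$. Taking logarithms proves the first claim. □

*Proof of Proposition* 2. Let $\mu_2=\int x^2K(x)dx$ and $q=\min(2,s-2)$. For $j=0,1,2$,

$$|(x\partial_x)^jd(x)+2^{j-1}\mu_2x^2|\le C|x|^{2+q},\qquad|(x\partial_x)^jk^2(x)|\le C\langle x\rangle^{-2}.$$

The first bound gives $(h\partial_h)^jd_h(D)g=2^{j-1}\mu_2h^2g''+O(h^{2+q})$ in $L^2$. The second permits dominated convergence in the variance term of $M$, after substituting $x=h\omega$. Integrating by parts we obtain, uniformly as $h\to0$ and $nh\to\infty$,

$$(h\partial_h)^jM(h)=4^jQh^4\{1+o(1)\}+(-\alpha)^jV(nh)^{-\alpha}\{1+o(1)\},$$

where $Q=\frac14\mu_2^2\int v(g'')^2\asymp1$ and $V=v_0c_f\int k^2|x|^{\alpha-1}dx\asymp1$.

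It follows that $hS'(h)\asymp h^4+(nh)^{-\alpha}\ge cN^{-4}$ on $\mathcal H$, and that $S$ has a unique zero $\bar h\asymp1/N$ there. Moreover,

$$\frac{N^4S(h)}{\log(h/\bar h)}\ge c\quad(h\in\mathcal H),\qquad\frac{N^4S(h)}{\log(h/\bar h)}\le C\quad(h\asymp1/N). \tag{A3}$$

We next compare $M$ with MISE, beginning with the bias. On each design cell, replace $h^{-1}K\{(t-u)/h\}$ by its value at the midpoint. Use the Lipschitz property of $K$, the boundedness of $g'$, and $|\int_{\rm cell}\{g(t_i)-g(u)\}du|\le n^{-2}\int_{\rm cell}|g''|$. For $1/n\le h<\delta$ this gives

$$E\hat g_h-g=d_h(D)g+O(h^{-1}n^{-2})$$

on the support of $v$.

For the variance, the weight of $x_i$ in $\hat g_h(t)$ is $W(t-t_i)$, where $\mathcal FW(\omega)=k(h\omega)\sin\{\omega/(2n)\}/(\omega/2)$. Poisson summation and $|k(x)|\le Cx^{-2}$ give

$$\sum_iW(t-t_i)e^{{\rm i}\omega(t_i-t)}=k(h\omega)+O\{(nh)^{-2}\}\qquad(|\omega|\le\pi n).$$

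So the standard deviation of $\hat g_h(t)$ is $(\int k_h^2\phi)^{1/2}+O\{(nh)^{-2}\}$. For $h\asymp1/N$, these two approximations yield

$${\rm MISE}(h)=M(h)\{1+O(N^4n^{-2})\}=M(h)\{1+O(n^{-6/5})\}. \tag{A4}$$

It remains to localise the minimiser. The weights are nonnegative and sum to one, so the last sum has modulus at least $\cos1$ when $|\omega|\le(h+1/n)^{-1}$. Hence ${\rm MISE}(h)\ge c(1+nh)^{-\alpha}$ for all $h\le h_{\max}$. The bias gives ${\rm MISE}(h)\ge ch^4$ for $1/N\le h\le h_{\max}$. Therefore $h_{\rm MISE}\asymp1/N$. By (A3) and (A4),

$$cN^{-4}\log^2(h_{\rm MISE}/\bar h)\le M(h_{\rm MISE})-M(\bar h)\le CN^{-4}n^{-6/5}. \qquad\square$$

*Proof of Theorem* 1. We always have $|\log(\hat h/\bar h)|\le C\log n$. By Proposition 1, the event $|\tilde\alpha-\alpha|>C/\log n$ therefore contributes $O(n^{-1/2}\log n)=o(r_n)$ to the risk. Off this event, $\tilde\alpha$ takes boundedly many values. It thus suffices to treat nonrandom $J$, $m$ and $h_\pm$ that are within constant factors of their values at the true $\alpha$. Below, $N$ has its true value. All filters in (2) are then admissible, and $r_n\le n^{-\kappa}$.

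Put $\Delta=(m/n)^\beta$ and $z=m/N$. From (4), considering $m=m_0$ and $m=m_1$ in turn,

$$m^{-1/2}+n^\alpha m^{-2s-\alpha}\le C\Delta,\qquad\Delta\,\ell(z)+(m\vee N)^{-1/2}\le Cr_n. \tag{A5}$$

Let $\hat\Delta=\max_{u=m,2m}|\hat\nu(u)/\nu(u)-1|$, so that $E\hat\Delta^2\le C\Delta^2$ by Proposition 1. Let $\mathcal E$ be the whole sample space if $m\le N$, and the event $\{\hat\Delta\le1/\log n\}$ otherwise. When $m>N$ we have $\Delta\le Cr_n$. In both cases, then, ${\rm pr}(\mathcal E^c)\le Cr_n^2\log^2n$.

We shall prove that, for $h\in\mathcal H$ and $y=\max\{Nh,(Nh)^{-1}\}$,

$$N^8E[\{\hat S(h)-S(h)\}^21_{\mathcal E}]\le Cy^8r_n^2. \tag{A6}$$

Let $w(\omega)=\min(\omega^2/N^2,\,N/|\omega|)$. Then

$$|d_h|\le Cy^2\min(1,\omega^2/N^2),\qquad|\dot k_h|+|\Psi_h|\le Cy^2w .$$

Each error below carries a factor of at most $y^4$, which we suppress. The remainder $O(n^{-2})$ in Lemma A1 is negligible because $N^4n^{-2}\le n^{-6/5}$. We compare the three terms of (2) with those of

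$$S(h)=\Big\{(d_h(D)g,\dot k_h(D)g)_v+v_0\int d_h\dot k_h\chi_J^2\phi\Big\}+v_0\int\Psi_h\chi_m\phi+v_0\int\Psi_h(1-\chi_m)\phi .$$

(a) *The first term.* Apart from the negligible remainder, its bias is

$$-(\{d_h(1-\chi_J)\}(D)g,\ \dot k_h(D)g)_v-(\{d_h\chi_J\}(D)g,\ \{\dot k_h(1-\chi_J)\}(D)g)_v .$$

If $J\le N$, measure the factor containing $1-\chi_J$ in $\|\cdot\|_{2-s}$ and the other factor in $\|\cdot\|_{s-2}$. This gives the bound $CN^{-4}J^{4-2s}\asymp N^{-4}n^{-\alpha}J^{\alpha+7/2}$.

If $J>N$, use $|\dot k_h|\le CN/\langle\omega\rangle$, with Sobolev indices $(-s-1,s+1)$ in the first product and $(s,-s)$ in the second. This gives

$$CNJ^{-2s-1}\asymp N^{-4}N^{1-\alpha}J^{\alpha-3/2}\le N^{-4}N^{-1/2}.$$

In both cases the bias is $O(N^{-4}r_T)$.

For the variance, put $\bar J=J\wedge N$. Apply (A2) with $\sigma=\sigma'=s-2$ and

$$P=P_1=Cn^{-\alpha}\min(1,\langle\omega\rangle/N)^4\langle\omega\rangle^{\alpha-1}.$$

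The integral in (A2) is at most $CN^{-8}n^{-2\alpha}\bar J^{2\alpha+7}\le CN^{-8}r_T^2$. Both Sobolev norms are $O(N^{-2})$, so the other two terms are at most

$$CN^{-8}n^{-\alpha}\sup_{|\omega|\le2J}\langle\omega\rangle^{3+\alpha-2s}(\langle\omega\rangle\wedge N)^4\le CN^{-8}n^{-\alpha}\max(1,\bar J^{7+\alpha-2s}).$$

This too is $O(N^{-8}r_T^2)$, since $n^\alpha\bar J^{-2s-\alpha}\asymp\max(J^{-1/2},N^{4-2s})\le1$.

(b) *The second term.* Let $\varphi(\omega)=v_0c_fn^{-\alpha}|\omega|^{\alpha-1}$. For $|\omega|\le2m$ we have $|v_0\phi/\varphi-1|\le C\Delta$. Moreover, $|\hat\alpha-\alpha|\le\min(1,C\hat\Delta)$ and

$$\frac{\hat\varphi}{\varphi}=\frac{\hat\nu(m)}{\nu(m)}\,\frac{I(\alpha)}{I(\hat\alpha)}\,\Big|\frac\omega m\Big|^{\hat\alpha-\alpha}.$$

The function $I$ is smooth and positive on $[0,1]$. On $\mathcal E$, the quantity $(z\vee1)^{|\hat\alpha-\alpha|}$ is bounded. Hence, on $\mathcal E$ and for $|\omega|\le2m$,

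$$|\hat\varphi/\varphi-1|\le C\hat\Delta\,\big(1+\big|\log|\omega/m|\big|\big)\max\{1,(m\wedge N)/|\omega|\}.$$

Substituting $x=|\omega|/N$, we find that $N^4$ times the error is at most

$$C(\Delta+\hat\Delta)\int_0^{2z}\min(x^2,x^{-1})\,x^{\alpha-1}\{1+|\log(x/z)|\}\max\Big(1,\frac{z\wedge1}x\Big)dx\le C(\Delta+\hat\Delta)\,\ell(z).$$

By (A5), its root mean square on $\mathcal E$ is $O(r_n)$.

(c) *The third term.* Here $AB_h=\Psi_h(1-\chi_m)\chi_n^2$. For $|\omega|\ge n$ we have $|\Psi_h|=|k_h\dot k_h|\le C(N/n)^3$. The factor $\chi_n^2$ therefore causes an error $O(N^3n^{-3})=o(N^{-4}r_n)$. The contribution of the trend is at most

$$C\|A(D)g\|_s\|B_h(D)g\|_{-s}\le Cw(m)m^{-2s}.$$

Apply (A2) with $P=P_0$, $\sigma=s$ and $\sigma'=0$. The integral is at most

$$Cn^{-2\alpha}\int_m^\infty w^2\omega^{2\alpha-2}d\omega\le CN^{-8}(m\vee N)^{-1}.$$

The other two terms are at most $Cw(m)^2n^{-\alpha}m^{\alpha-1-2s}$. Now $N^4w(m)(m/n)^\alpha=w(m)z^\alpha\le\ell(z)$. Thus, up to a negligible term, $N^4$ times the root mean square error is at most

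$$C(m\vee N)^{-1/2}+C\ell(z)\{n^\alpha m^{-2s-\alpha}+(n^\alpha m^{-2s-\alpha}m^{-1})^{1/2}\}\le Cr_n,$$

by (A5). This proves (A6).

To finish, note that Step 4 applied to $S$ returns $\bar h$. The indicators of $\hat S<0$ and $S<0$ can differ only where $|\hat S-S|\ge|S|$. By (A3), (A6) and Chebyshev's inequality,

$$E\{|\log(\hat h/\bar h)|1_{\mathcal E}\}\le\int_{h_-}^{h_+}\min\Big\{1,\frac{Cy^8r_n^2}{\log^2(h/\bar h)}\Big\}\frac{dh}h\le Cr_n+Cr_n^2\log^{17}n\le Cr_n .$$

For the middle inequality, split the integral at $|\log(h/\bar h)|=1$. The complement of $\mathcal E$ contributes $O(r_n^2\log^3n)$. Proposition 2 completes the proof, since $n^{-3/5}=o(r_n)$. □

For the lower bounds, let $f_0=|\lambda|^{\alpha-1}$. Let $\phi_0$ be its rescaled version and $\Gamma_0$ its $n\times n$ covariance matrix.

**Lemma A2.** (i) *If $U\in\mathbb C^n$ has a summable extension to $\mathbb Z$ with Fourier series $\tilde U$, then $U^*\Gamma_0^{-1}U\le C\int_{-\pi}^\pi|\tilde U|^2/f_0$.*

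(ii) *If $\Gamma_1$ corresponds to $(1+p)\phi_0$, then the squared Frobenius norm of $\Gamma_0^{-1/2}(\Gamma_1-\Gamma_0)\Gamma_0^{-1/2}$ is at most $C\int p(\omega)^2(1+|\omega|^{\alpha-1})d\omega$.*

*Proof.* For (i), use $U^*\Gamma_0^{-1}U=\sup_Z|U^*Z|^2/(Z^*\Gamma_0Z)$, Parseval's identity and the Cauchy–Schwarz inequality.

For (ii), let $e_\lambda=(e^{{\rm i}j\lambda})_{j=1}^n$. The coordinates of $\Gamma_0^{-1/2}e_\lambda$ are orthonormal in $L^2(f_0)$. By Bessel's inequality, the squared norm is at most

$$\int p(n\lambda)^2\,e_\lambda^*\Gamma_0^{-1}e_\lambda\,f_0(\lambda)\,d\lambda .$$

Fix a smooth compactly supported function $\zeta$ equal to one on $[0,1]$, and extend $e_\lambda$ as $\zeta(t_j)e^{{\rm i}j\lambda}$. Its Fourier series is bounded by $Cn(1+nx)^{-2}$ at circular distance $x$ from its peak. Part (i) gives $e_\lambda^*\Gamma_0^{-1}e_\lambda\le Cn(|\lambda|+1/n)^{1-\alpha}$. Substituting $\omega=n\lambda$ proves (ii). □

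*Proof of Theorem* 2. Write $\alpha=\alpha_0$. Fix a real Schwartz function $g_0$ with compactly supported Fourier transform and $\int v(g_0'')^2>0$. Let $\theta_0$ have trend $g_0$ and Gaussian errors with spectral density $f_0$. Take $L$ so large that the inequalities on $g_0$, $c_f$ and $\alpha$ in Assumptions 3 and 4 are strict. Let $h_0=\bar h(\theta_0)$.

*Reduction.* Let $r$ be the largest of $r_E$, $r_C$ and the two summands of $r_T$. It suffices to find a prior on $\theta$ with two properties.

1. The marginal law of the data is within $1/8$ of ${\rm pr}_{\theta_0}$ in total variation.
2. With prior probability at least $3/4$, $\theta$ lies in the class specified in the theorem and $N^4|S_\theta(h_0)|\ge cr$.

Indeed, for $\theta$ as in property 2, (A3) and Proposition 2 show that $\log h_{\rm MISE}(\theta)$ and $\log h_{\rm MISE}(\theta_0)$ differ by at least $2c'r$ for some $c'>0$. Suppose that $\log h^*$ is within $c'r$ of the latter with ${\rm pr}_{\theta_0}$-probability at least $3/4$. The same event then has marginal probability at least $5/8$. It therefore has probability at least $3/8$ under some $\theta$ as in property 2, and at that $\theta$ the error is at least $c'r$ on this event.

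Below, $\epsilon>0$ is a sufficiently small constant.

*The term $n^{-\alpha/2}$.* Take the point mass at the trend $(1+\epsilon n^{-\alpha/2})g_0$, with errors unchanged. Extend $U_i=g_0(t_i)$ to all integers. Then $|\tilde U(\lambda)|=n|\mathcal Fg_0(n\lambda)|$ for $|\lambda|\le\pi$, so Lemma A2(i) gives $U^{\rm T}\Gamma_0^{-1}U\le Cn^\alpha$. The Kullback–Leibler divergence is thus $O(\epsilon^2)$, and Pinsker's inequality gives property 1. The first term of (1) is of exact order $N^{-4}$, so $N^4S_\theta(h_0)\asymp\epsilon n^{-\alpha/2}$.

*The other three terms.* Choose $\tau\in(0,1)$ so that, for $|\omega|\le\tau N$ and $h=h_0$, we have $k_h\ge\frac12$ and $-d_h\asymp-\dot k_h\asymp\omega^2/N^2$. Given $u$ and $\eta$, define

$$p(\omega)=\begin{cases}\eta\,1(\tau u/2\le|\omega|\le\tau u)&(u\le N),\\ 1-\min(1,|\omega|/u)^\eta&(u>N).\end{cases}$$

The second form changes the memory parameter below frequency $u$, in the manner of Hall & Welsh (1984) and Giraitis, Robinson & Samarov (1997). Always

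$$0\le p\le\eta\{1+\log_+(u/|\omega|)\}1(|\omega|\le u). \tag{A7}$$

Under the prior, $g=g_0+\zeta\xi$, where $\xi$ is a centred stationary Gaussian process with spectral density $\rho$. The errors are Gaussian, independent of $\xi$, with rescaled spectral density $\phi_1$. The choices are as follows; the function $G$ is used later.

| $r$ | $u$ | $\eta$ | $\rho$ | $\phi_1$ | $G$ |
|---|---|---|---|---|---|
| $n^{-\alpha}(J\wedge N)^{\alpha+7/2}$ | $J\wedge N$ | $\epsilon u^{-1/2}$ | $p\phi_0$ | $\phi_0$ | $d\dot k$ |
| $r_E$ | $m_0\vee N$ | $\epsilon u^{-1/2}$ | $0$ | $(1-p)\phi_0$ | $-k\dot k$ |
| $r_C$ | $m_1$ | $\epsilon(u/n)^\beta$ | $p\phi_0$ | $(1-p)\phi_0$ | $-\dot k$ |

In the last row a random trend replaces part of the noise. Wang, Brown, Cai & Levine (2008) use a related idea in variance estimation.

*Property 1.* Marginally, the data are Gaussian with means $g_0(t_i)$ and rescaled spectral density $\phi_1+\rho$. In the last row this law equals ${\rm pr}_{\theta_0}$. In the first two rows, (A7) and Lemma A2(ii) bound the squared Frobenius norm by $C\eta^2u=C\epsilon^2$. The Kullback–Leibler divergence is then $O(\epsilon^2)$, and Pinsker's inequality applies.

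*Membership of the class.* In the first and last rows,

$$E\|\zeta\xi\|_s^2\le C\int\langle\omega\rangle^{2s}\rho\le C\eta n^{-\alpha}u^{2s+\alpha}\le C\epsilon .$$

So Assumption 4 holds with prior probability at least $7/8$.

In the last two rows, $\eta\le\epsilon(u/n)^\beta$. This gives Assumption 3 at once if $u\le N$. If $u>N$, the error spectral density is

$$(n/u)^\eta\,|\lambda|^{\alpha+\eta-1}\max(1,n|\lambda|/u)^{-\eta}.$$

Here $(n/u)^\eta\to1$ and $\eta\le1/\log n$. The last factor differs from one by at most $\eta\log_+(n|\lambda|/u)\le\epsilon|\lambda|^\beta/\beta$. Thus Assumption 3 holds with memory parameter $\alpha+\eta$.

*The mean of $S_\theta(h_0)$.* The operators $d_h(D)$ and $\dot k_h(D)$ are convolutions with measures supported in $[-h,h]$. Hence $\zeta$ can be dropped in (1). Since $S_{\theta_0}(h_0)=0$, Lemma A1 shows that the prior mean of $N^4S_\theta(h_0)$ is

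$$\mu=N^4v_0\int G(h_0\omega)\,p\,\phi_0\,d\omega .$$

If $u\le N$, the integrand is nonnegative. In the three rows, $\mu$ is then of exact order $\eta(u/N)^{4+\alpha}$, $\eta$ and $\eta(u/N)^{2+\alpha}$ respectively.

If $u>N$, then $u/N$ is a positive power of $n$. Use $p=\eta\log_+(u/|\omega|)+O\{\eta^2\log_+^2(u/|\omega|)\}$ and substitute $x=h_0\omega$ to obtain

$$\mu=v_0N^4(nh_0)^{-\alpha}\,\eta\Big\{\log(uh_0)\int G(x)|x|^{\alpha-1}dx+O(1)\Big\}.$$

In the second row the integral equals $\frac12\alpha\int k^2|x|^{\alpha-1}dx>0$. In the third it equals

$$\alpha\int k(x)|x|^{\alpha-1}dx=2\alpha\Gamma(\alpha)\cos(\pi\alpha/2)\int K(t)|t|^{-\alpha}dt>0 .$$

In every case, therefore, $\mu\asymp\epsilon r$.

*The variance of $S_\theta(h_0)$.* Put $\bar u=u\wedge N$. Apply (A2) to the trend $g_0$, with $\sigma=\sigma'=2$ and $P=C\eta P_1\log n$. By (A7), the prior variance of $N^4S_\theta(h_0)$ is at most

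$$C\eta^2\bar u^{-1}(\bar u/N)^{8+2\alpha}\log^2n+C\eta n^{-\alpha}\log n .$$

Both $\eta$ and $1/\bar u$ are bounded by a negative power of $n$. Also $\mu\ge c\eta(\bar u/N)^{4+\alpha}$, and $r\ge n^{-\alpha/2}$ by the choice of $r$. The variance is thus $o(\mu^2)$. Chebyshev's inequality now gives property 2. □

*Proof of Theorem* 3. We first show that $r_C\le r_E$ whenever $s\ge8/3$ or $\beta\ge1/7$. If $m_1\le m_0$, then $r_C\le m_0^{-1/2}\ell(m_0/N)\le r_E$.

If $m_1>m_0$, then $n^\alpha m_1^{-2s-\alpha}=(m_1/n)^\beta>m_1^{-1/2}$, so $m_0<m_1<J<n^{2/9}$. This forces $\beta<1/7$. Hence $s\ge8/3$ and $J<N$. Since $m_1\ge n^{\alpha/(2s+\alpha)}$,

$$r_C=N^2m_1^{2-2s}\le N^{-(2+\alpha)(2s-4)/(2s+\alpha)}\le N^{-1/2}=r_E .$$

(i) On $\mathcal R$ we therefore have $r_n\asymp r_T+r_E$. The first summand does not involve $\beta$ and the second does not involve $s$. Each is nonincreasing in its own index, up to a constant factor. Write $r_\gamma$ for $r_n$ at the grid point $\gamma$. By Proposition 1, $\tilde r_\gamma\asymp r_\gamma$ for all $\gamma$, with probability tending to one.

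Let $\gamma_0$ be the largest grid point not exceeding $(s,\beta)$, so that $r_{\gamma_0}\asymp r_n$. After replacing $L$ by $L\pi^{\beta_2}$, the model belongs to $\Theta(\gamma)$ for every $\gamma\le\gamma_0$. There are $O(\log^2n)$ such points. By Theorem 1 and Markov's inequality, with probability tending to one,

$$|\log(\hat h_\gamma/h_{\rm MISE})|\le r_\gamma\log^{5/2}n\quad\text{for all }\gamma\le\gamma_0 .$$

On these events $\gamma_0$ is accepted, so the chosen point $\hat\gamma$ has $\tilde r_{\hat\gamma}\le\tilde r_{\gamma_0}$. Let $\gamma'$ be the coordinatewise minimum of $\hat\gamma$ and $\gamma_0$. The additive form of $\tilde r$ gives $\tilde r_{\gamma'}\le\tilde r_{\hat\gamma}+\tilde r_{\gamma_0}\le Cr_n$. Comparing $\hat h_{\hat\gamma}$ with $\hat h_{\gamma'}$, and $\hat h_{\gamma'}$ with $h_{\rm MISE}$, proves (i).

(ii) Here $\beta<\alpha/8$. The two minimax rates follow from Theorems 1 and 2 and the inequality $r_C\le r_E$.

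At $(s,\beta)$ we have $m_1=N$ and $r_C=N^{-2(s-2)}$, and this is the largest term of $r_n$. Take $p$ from the last row of the table in the proof of Theorem 2, and change the two hypotheses as follows.

- The base model has trend $g_0$ and error spectrum $(1+p)\phi_0$. It belongs to $\Theta(4,\beta)$.
- Under the prior, the trend is $g_0+\zeta\xi$ with $\rho=p\phi_0$, and the error spectrum is $\phi_0$. With prior probability at least $7/8$, this model belongs to $\Theta(s,2)$.

The two laws of the data coincide. Let $h_0$ be the zero of $S$ for the new base model; the constant $\tau$ can be chosen in advance, since $Nh_0\asymp1$ uniformly. The prior mean of $S_\theta(h_0)$ is again $-v_0\int\dot k_{h_0}p\phi_0\asymp\epsilon N^{-4}r_C$, and the variance bound is unchanged. The reduction in the proof of Theorem 2 gives the result. □
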